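# How Much Inertia the Memory Gradient Projection Method Tolerates in Finite Dimension

Claude

*Autonomous unpublished manuscript*

The memory gradient projection method of Qu and Liu solves the split feasibility problem by combining an inertial term with a self-adaptive step size. Its convergence theorem assumes a summability condition on the iterates. We study how large a constant inertial parameter $\theta$ can be without this assumption. For consistent problems whose constraint set $C$ is the whole space $\mathbb R^N$, we prove that the critical value exceeds the classical bound $1/3$ by an amount between $c(N\log 2N)^{-2/3}$ and $KN^{-2/3}$, where $c$ and $K$ are positive absolute constants. A single linear constraint removes this gain: for every $\theta\in(1/3,1)$, the method has a nonconstant periodic orbit on a consistent problem in which $C$ is a halfspace of $\mathbb R^4$.

## 1. Introduction

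Let $C\subset\mathbb R^N$ and $Q\subset\mathbb R^M$ be nonempty closed convex sets, and let $A$ be an $M\times N$ matrix. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point

$$x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1}$$

We call the problem consistent if such a point exists.

Byrne's CQ algorithm [2] solves (1) with a step size that depends on $\|A\|$. López et al. [3] removed this dependence by using a step of the type introduced by Polyak [4]. Qu and Liu [5] added an inertial term $\theta_k(x^k-x^{k-1})$. They proved convergence for consistent problems when $0\le\theta_k\le\theta<1$ and

$$\sum_k\theta_k\|x^k-x^{k-1}\|^2<\infty. \tag{2}$$

Condition (2) involves the iterates, so it does not tell us which constant parameters are safe.

When $C=\mathbb R^N$, the underlying map is firmly quasi-nonexpansive, and the energy argument of Alvarez and Attouch [6] gives (2) for constant $\theta<1/3$; see also [7, 8]. The tightness of such conditions for general operators has been examined with planar rotations [9]. However, the step in [5] comes from a convex function, and operator examples need not respect that restriction. Other authors avoid (2) by changing the method, for example by extrapolating only at every second step [10]. We know of no earlier result that allows a constant $\theta>1/3$ for the method of [5] without regularity assumptions on the problem or a condition on the iterates.

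In this paper we show that the answer depends on the dimension. Let $\theta_N^*$ be the supremum of those $\bar\theta<1$ such that, for every constant $\theta\in[0,\bar\theta]$, the method solves every consistent SFP with $C=\mathbb R^N$ from all starting points. We prove the following.

1. If $C=\mathbb R^N$, the problem is consistent, and $\theta\le\frac13+c(N\log2N)^{-2/3}$, then (2) holds automatically (Theorem 6). This is also true for Polyak's subgradient step on any nonnegative convex function that has a zero.
2. For every $\theta\in(1/3,2/5]$, the method cycles on a consistent problem with $C=\mathbb R^N$ and $N=O((3\theta-1)^{-3/2})$ (Theorem 9). Hence
$$c\,(N\log 2N)^{-2/3}\le\theta_N^*-\tfrac13\le K N^{-2/3}. \tag{3}$$
3. The restriction on $C$ cannot be dropped. For every $\theta\in(1/3,1)$, the method cycles on a consistent problem in which $C$ is a halfspace of $\mathbb R^4$ (Theorem 11).

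The main tool is Lemma 3, which bounds the total depth of a sequence of cuts. It is related to the finite length of self-contracted curves [11, 12] and to the $\ell_1$ eluder argument in learning theory [13]. Here we need a bound that is nearly linear in $N$ and independent of the number of cuts. Its proof is a volume argument of cutting-plane type, with the Koszul–Vinberg characteristic function of a cone (see [14]) as the potential. In the examples we follow the strategy of [15, 16]: first prescribe a cycle, then fit a convex problem to it.

Section 2 recalls the algorithm and proves the geometric lemma. Section 3 contains the convergence theorem, and Section 4 the two constructions. Section 5 lists what remains open.

## 2. Preliminaries

We write $a\lesssim b$ if $a\le Kb$ for an absolute constant $K$. The method studied here is Algorithm 5 of [5] with a constant parameter.

**Algorithm 1.** Given $\theta\in[0,1)$ and $x^0,x^1\in\mathbb R^N$, compute for $k\ge1$

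$$y^k=x^k+\theta(x^k-x^{k-1}),\qquad u^k=\frac{\|(I-P_Q)Ay^k\|^2}{\|A^T(I-P_Q)Ay^k\|^2}\,A^T(I-P_Q)Ay^k,$$

$$z^k=y^k-u^k,\qquad x^{k+1}=P_C(z^k).$$

The formula requires $Ay^k\notin Q$. If $C=\mathbb R^N$ and $Ay^k\in Q$, then $y^k$ is a solution and the algorithm stops. In our examples $Ay^k\in Q$ never occurs.

Put $h(x)=\operatorname{dist}(Ax,Q)$ and $h_k=h(y^k)>0$. Then

$$u^k=h_k\,g^k/\|g^k\|^2,\qquad g^k\in\partial h(y^k). \tag{4}$$

Sections 2 and 3 use only (4) and the fact that $h:\mathbb R^N\to[0,\infty)$ is convex and has a zero. Set

$$\delta=3\theta-1,\qquad d^k=x^k-x^{k-1},\qquad \Delta^k=d^{k+1}-d^k,\qquad \sigma_k(v)=\langle u^k,z^k-v\rangle,$$

$$E_k(v)=\|x^k-v\|^2-\theta\|x^{k-1}-v\|^2+(1-\theta)\|d^k\|^2.$$

The next lemma is the usual energy computation, with all terms retained.

**Lemma 2.** *Let $C=\mathbb R^N$. For every $v\in\mathbb R^N$,*

$$\sigma_k(v)+h(v)\|u^k\|^2/h_k\ge0, \tag{5}$$

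$$E_{k+1}(v)+\theta\|\Delta^k\|^2+2\sigma_k(v)=E_k(v)+\delta\|d^k\|^2. \tag{6}$$

*If $\theta\le0.35$, then $E_k(v)$ lies between $1/28$ and $2$ times $\|x^k-v\|^2+\|d^k\|^2$.*

*Proof.* Substituting $g^k=h_ku^k/\|u^k\|^2$ in the subgradient inequality gives (5). Identity (6) does not use (4). It follows from

$$\|y^k-v\|^2=\|x^{k+1}-v\|^2+\|u^k\|^2+2\sigma_k(v),$$

$$\|y^k-v\|^2=(1+\theta)\|x^k-v\|^2-\theta\|x^{k-1}-v\|^2+\theta(1+\theta)\|d^k\|^2, \tag{7}$$

$$\|u^k\|^2=(1-\theta)\|d^{k+1}\|^2-\theta(1-\theta)\|d^k\|^2+\theta\|\Delta^k\|^2.$$

Finally, $E_k(v)$ is the quadratic form in $(x^k-v,d^k)$ with matrix $\begin{pmatrix}1-\theta&\theta\\ \theta&1-2\theta\end{pmatrix}$. For $\theta\le0.35$, its trace lies in $(0,2]$ and its determinant exceeds $1/14$. $\square$

**Lemma 3.** *Let $q^1,\dots,q^n$ lie in a ball of radius $R$ in $\mathbb R^N$. Let $f_1,\dots,f_n$ be affine functions with $\|\nabla f_i\|\le R$, and let $0<\gamma_i\le R^2$. Suppose that*

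$$f_i(q^i)\le-\gamma_i,\qquad f_i(q^j)\ge0\quad(i<j),\qquad \sum_{i<j}f_i(q^j)\le R^2\quad\text{for every }j.$$

*Then $\sum_i\gamma_i\lesssim R^2N\log 2N$.*

*Proof.* We may assume that the ball is the unit ball centered at $0$. For $a\in\{1,2,4,\dots\}$, let $S_a$ be the sum of those $\gamma_i$ that lie in $(e^{1-2a},e^{1-a}]$. Fix $a$ with $S_a>0$. The hypotheses pass to subfamilies, so we keep only these indices and renumber them $1,\dots,n$. Then $n\le e^{2a}S_a$. Put $\varepsilon=e^{-2a}/n$, so that $n\varepsilon\le1$ and $\varepsilon\le\gamma_i/2$.

Write points of $\mathbb R^{N+1}$ as $\xi=(v,t)$. Let $g_i$ be the linear function with $g_i(v,1)=f_i(v)+\varepsilon$. For $0\le i<n$, define

$$\mathcal K_i=\{\|v\|\le2t,\ g_1\ge0,\dots,g_i\ge0\},\qquad G_i=t+g_1+\dots+g_i,\qquad Z_i=\int_{\mathcal K_i}e^{-G_i}\,d\xi.$$

The cone $\{\|v-tq^n\|\le\varepsilon t\}$ lies in $\mathcal K_{n-1}$, and $G_{n-1}\le4t$ on it. Integrating over this cone and over $\mathcal K_0$ gives

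$$\log(Z_0/Z_{n-1})\le(N+1)\log(8/\varepsilon)\lesssim N\bigl(a+\log(1+S_a)\bigr). \tag{8}$$

Fix $1\le i<n$. Let $m_i>0$ be the mean of $g_i$ under the probability density $e^{-G_i}/Z_i$ on $\mathcal K_i$. Since $e^{-G_{i-1}}\ge(1+g_i)e^{-G_i}$, the set $\mathcal K_i$ contributes at least $(1+m_i)Z_i$ to $Z_{i-1}$.

We next estimate the contribution of $\mathcal K_{i-1}\setminus\mathcal K_i$. By Markov's inequality, $U=\mathcal K_i\cap\{g_i<2m_i\}$ has probability at least $1/2$. The point $\hat q=(q^i,1)$ lies in $\mathcal K_{i-1}$, and it satisfies $G_{i-1}(\hat q)\le3$ and $g_i(\hat q)\le-\gamma_i/2$. Hence, for $0<\lambda\le1$, the map

$$\xi\mapsto\lambda\bigl(\xi+(4m_i/\gamma_i)\hat q\bigr)$$

sends $U$ into $\mathcal K_{i-1}\setminus\mathcal K_i$. Its Jacobian is $\lambda^{N+1}$. The value of $G_{i-1}$ at the image of $\xi$ is at most $G_i(\xi)+12\lambda m_i/\gamma_i$. Therefore

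$$Z_{i-1}/Z_i\ge1+m_i+\tfrac12\lambda^{N+1}e^{-12\lambda m_i/\gamma_i}. \tag{9}$$

We use two values of $\lambda$.

- For $\lambda=1$, either $m_i\ge a\gamma_i/24$, or the last term of (9) is at least $\frac12e^{-a/2}\gtrsim a\gamma_i$.
- For $\lambda=\gamma_i^{1/(N+2)}$, either $m_i\ge\gamma_i/\lambda$, or the last term is at least $\frac12e^{-12}\gamma_i/\lambda$.

Both $a\gamma_i$ and $\gamma_i/\lambda$ are at most $1$. Thus $\log(Z_{i-1}/Z_i)\gtrsim\gamma_i\max\{a,e^{a/(N+2)}\}$. Summing over $i<n$ and using (8), we get

$$(S_a-e^{1-a})\max\{a,e^{a/(N+2)}\}\lesssim N\bigl(a+\log(1+S_a)\bigr).$$

This implies first that $\log(1+S_a)\lesssim\log2N$, and then that

$$S_a\lesssim e^{-a}+\frac{N(a+\log2N)}{\max\{a,e^{a/(N+2)}\}}.$$

The powers of two $a\le N^2$ contribute $O(N\log2N)$ in total. For $a>N^2$, the inequality $e^x\ge x^2/2$ gives $S_a\lesssim N^3/a$, and these terms sum to $O(N)$. $\square$

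**Remark 4.** Suppose that $q^1,\dots,q^n\in\mathbb R^N$ have diameter $R$ and are self-contracted, meaning that $\|q^{i+1}-q^j\|\le\|q^i-q^j\|$ for $i<j$. Taking $2f_i(v)=\|q^i-v\|^2-\|q^{i+1}-v\|^2$ in Lemma 3 gives

$$\sum_i\|q^{i+1}-q^i\|^2\lesssim R^2N\log2N.$$

An orthonormal basis shows that the factor $N$ is necessary.

## 3. Inertia above One Third and the Convergence of the Algorithm

Throughout this section $C=\mathbb R^N$. For small $\delta>0$, identity (6) shows that the energy at a solution can increase only where $\Delta^k$ is small compared with $d^k$. Convexity forces $h$ to decrease geometrically at such steps. Put $w_k=\|\Delta^k\|^2+\|\Delta^{k+1}\|^2$.

**Lemma 5.** *Let $1/3\le\theta\le0.35$.*

*(a) If $\|\Delta^k\|+\|\Delta^{k+1}\|\le\|d^{k+1}\|/5$, then $h_{k+1}\le h_k/2$. Consequently, $h_{k+1}>h_k/2$ implies $\|d^k\|^2+\|d^{k+1}\|^2+\|u^k\|^2\lesssim w_k$.*

*(b) For $1\le a\le b$,*

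$$\sum_{k=a}^b\frac{\|u^k\|^2}{h_k}\lesssim\frac{\|d^b\|^2}{h_b}+\sum_{k=a}^b\frac{w_k}{h_k}.$$

*Proof.* (a) Let

$$e=-u^{k+1}=(1-\theta)d^{k+1}+\Delta^{k+1},\qquad e'=\theta d^{k+1}+\theta\Delta^k-\Delta^{k+1}.$$

Then $x^{k+2}-y^k=2e+e'$. Both $e$ and $e'$ make an angle of at most $\arcsin(3/5)<\pi/4$ with $d^{k+1}$, so $\langle e,e'\rangle\ge0$. Inequality (5) at step $k+1$, with $v=y^k$, gives

$$h_k/h_{k+1}\ge\langle e,2e+e'\rangle/\|e\|^2\ge2.$$

The second assertion follows by contraposition, since $d^k=d^{k+1}-\Delta^k$ and $u^k=\theta d^k-d^{k+1}$.

(b) For an absolute constant $K$ and every $k$,

$$\frac{\|d^k\|^2}{h_k}\le\frac34\,\frac{\|d^{k+1}\|^2}{h_{k+1}}+K\frac{w_k}{h_k}.$$

If $h_{k+1}\le h_k/2$, this follows from $\|d^k\|^2\le\frac32\|d^{k+1}\|^2+3\|\Delta^k\|^2$. Otherwise it follows from (a). Sum over $a\le k<b$ and use $\|u^k\|\le\|d^k\|+\|\Delta^k\|$. $\square$

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Let the SFP be consistent, let $C=\mathbb R^N$, and let*

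$$0\le\theta\le\tfrac13+c\,(N\log2N)^{-2/3}.$$

*Then, for all $x^0,x^1$, either Algorithm 1 stops at a solution, or $\sum_k\|d^k\|^2<\infty$ and $x^k$ converges to a solution. The same holds for the step (4) with any convex $h:\mathbb R^N\to[0,\infty)$ that has a zero, the solutions being the zeros of $h$.*

*Proof.* Suppose that the algorithm does not stop, and let $h(x^*)=0$. If $\theta<1/3$, summability follows directly from Lemma 2, and we go to Step 5. By decreasing $c$, we may otherwise assume $1/3\le\theta\le0.35$.

Put $V=N\log2N$ and $L=\lceil K_0V^{1/3}\rceil$, where $K_0$ is a large absolute constant. The implied constants in Steps 1–4 do not depend on $K_0$. We may therefore assume that $L\ge5$, that $V\le L^3$, and that $V2^{-L}$ and $2^{-L}$ are as small as needed.

*Step 1: straight blocks.* Fix a multiple $T$ of $3L$, and divide $\{1,\dots,T\}$ into consecutive blocks $\{p-L,\dots,p+2L-1\}$. Call such a block *straight*, with *marker* $p$, if

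$$\sum_{k=p-L}^{p+2L-1}\|\Delta^k\|\le\|d^p\|/20.$$

In a straight block, the definition and Lemma 5(a) give

$$\begin{aligned}\|d^k-d^p\|&\le\|d^p\|/20&&(p-L\le k\le p+2L),\\ h_{k+1}&\le h_k/2&&(p-L\le k\le p+2L-2).\end{aligned} \tag{10}$$

The sum of $\|d^k\|^2$ over a straight block is $\lesssim L\|d^p\|^2$. Over any other block it is $\lesssim L^2\sum_{\text{block}}\|\Delta^k\|^2$, by the Cauchy–Schwarz inequality.

*Step 2: classes of markers.* The values $h_k$ need not be monotone, so we group the markers by the most recent time at which $h$ was at a lower level. Let $j_k=\lfloor\log_2h_k\rfloor$. The *class* of a marker $p$ is the largest $s\in[1,p)$ with $j_s<j_p$. If there is no such $s$, the class is $0$. By (10), $s<p-L$. By definition,

$$j_k\ge j_p\quad\text{and hence}\quad h_p<2h_k\qquad(s<k\le p). \tag{11}$$

For a nonempty class $s\ge1$ with last marker $\bar p$, put

$$I_s=\{s+1,\dots,\bar p-L\},\qquad v^s=y^s,\qquad B_s=\sum_{k\in\{s\}\cup I_s}\frac{h_s}{h_k}w_k.$$

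For $s=0$, put $I_0=\{1,\dots,T\}$, $v^0=x^*$ and $B_0=E_1(x^*)$. In both cases, define

$$X_s=\sum_{k\in I_s}\|d^k\|^2,\qquad \rho_s^2=\max_{k\in I_s}\bigl(\|x^k-v^s\|^2+\|d^k\|^2\bigr)+\sum_{k\in I_s}\|\Delta^k\|^2+\delta X_s.$$

Let $\mathcal D_s$ be the set of classes, other than $s$, of markers lying in $I_s$. We claim that every $s'\in\mathcal D_s$ satisfies $s'>s$ and $\max I_{s'}<\max I_s$. This is clear for $s=0$. For $s\ge1$, a marker $p\in I_s$ has $j_p\ge j_{\bar p}>j_s$, so its class $s'$ is at least $s$. If $s'>s$, then $j_{s'}\ge j_{\bar p}$ by (11). A marker $p'\ge\bar p$ of class $s'$ would give $j_{\bar p}\ge j_{p'}>j_{s'}$, which is impossible. This proves the claim.

Now fix $k$. If $s'\ge1$ and $k\in I_{s'}$, then $j_i>j_{s'}$ for $s'<i\le k$. Such classes $s'$ therefore have distinct levels $j_{s'}$, all smaller than $j_k$. Their ratios $h_{s'}/h_k$ sum to at most $2$. Allowing also for $s'=k$, we obtain

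$$\sum_{s'\in\mathcal D_s}B_{s'}\le3\sum_{s<k<\max I_s}w_k\le6\rho_s^2. \tag{12}$$

*Step 3: the contribution of one class.* Let $p_1<\dots<p_n$ be the markers of class $s$. We prove that

$$\sum_{i=1}^nL\|d^{p_i}\|^2\lesssim L^2\rho_s^2. \tag{13}$$

The last marker satisfies $\|d^{p_n}\|\lesssim\|d^{p_n-L}\|\le\rho_s$. The blocks of the other markers lie in $I_s$. For $i<n$, put

$$q^i=y^{p_i},\qquad D_i=L\|d^{p_i}\|>0,\qquad f_i=\sum_{k=p_i}^{p_i+L-1}\sigma_k.$$

We check the hypotheses of Lemma 3. First, $\|q^i-v^s\|\le2\rho_s$. Write $p=p_i$. For $p\le k<p+L$, (10) gives $\|u^k+(1-\theta)d^p\|\le0.07\|d^p\|$. Hence $\|u^k\|\le\|d^p\|$, and

$$\|\nabla f_i\|\le D_i\lesssim\|x^{p+L}-x^p\|\le2\rho_s.$$

Next, $x^{k+1}-y^p=-u^p+\sum_{t=p+2}^{k+1}d^t$. Each of these $k-p+1$ summands has inner product at least $\|d^p\|^2/4$ with $-u^k$. Thus

$$f_i(q^i)\le-D_i^2/8.$$

If $i<j<n$ and $p\le k<p+L$, then (11) and (10) give $h(q^j)<2h_{p+2L-1}\le2^{1-L}h_k$. By (5),

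$$f_i(q^j)\ge-2^{1-L}D_i^2.$$

Finally, the expressions in (5) are nonnegative, so for $j<n$ we have

$$\begin{aligned}\sum_{i<j}f_i(q^j)&\le\sum_{k=s+1}^{p_j}\Bigl(\sigma_k(q^j)+\frac{h_{p_j}}{h_k}\|u^k\|^2\Bigr)\\&\lesssim E_{s+1}(q^j)+\delta X_s+\|d^{p_j}\|^2+\sum_{k=s+1}^{p_j}w_k\lesssim\rho_s^2.\end{aligned}$$

The second inequality uses (6), Lemma 5(b) and (11).

Lemma 3 now applies to the functions $f_i+2^{1-L}D_i^2$, with

$$\gamma_i=D_i^2/16,\qquad R^2=K\rho_s^2+2^{1-L}\sum_{i<n}D_i^2,$$

where $K$ is a sufficiently large absolute constant. It gives $\sum_{i<n}D_i^2\lesssim VR^2$. Since $V2^{-L}$ is small, $\sum_{i<n}D_i^2\lesssim V\rho_s^2\le L^3\rho_s^2$. This proves (13).

*Step 4: induction over the classes.* Sum (6) with $v=v^s$ over the initial segments of $I_s$. By Lemma 2,

$$\rho_s^2\lesssim E_{s+1}(v^s)+\delta X_s+h(v^s)\sum_{k\in I_s}\|u^k\|^2/h_k.$$

For $s=0$ the last term vanishes. For $s\ge1$ we have $h_{s+1}>h_s$, so Lemma 5(a) gives

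$$E_{s+1}(y^s)\lesssim\|u^s\|^2+\|d^{s+1}\|^2\lesssim w_s\le B_s.$$

Also, $h_{\bar p-L}\ge2^Lh_{\bar p}>2^Lh_s$. Applying Lemma 5(b), we conclude in both cases that

$$\rho_s^2\le K_1\bigl(B_s+\delta X_s+2^{-L}\rho_s^2\bigr) \tag{14}$$

with an absolute constant $K_1$.

We show by downward induction on $s$ that $\rho_s^2\le2K_1B_s$. At most two blocks meet $I_s$ without being contained in it, and they contribute at most $6L\rho_s^2$ to $X_s$. For the other blocks, use Step 1 and (13). The induction hypothesis and (12) then give, with an absolute constant $K_2$,

$$X_s\le K_2L^2\Bigl(\rho_s^2+\sum_{s'\in\mathcal D_s}\rho_{s'}^2\Bigr)\le K_2(1+12K_1)L^2\rho_s^2. \tag{15}$$

Choose $K_0$ so that $K_12^{-L}\le1/4$. Then choose $c$ so that $\delta K_1K_2(1+12K_1)L^2\le1/4$. Now (14) and (15) yield $\rho_s^2\le2K_1B_s$, completing the induction.

Take $s=0$ in (15) and let $T\to\infty$. We obtain

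$$\sum_{k\ge1}\|d^k\|^2\lesssim(N\log2N)^{2/3}\bigl(\|x^1-x^*\|^2+\|x^1-x^0\|^2\bigr).$$

*Step 5: convergence.* For every zero $v$ of $h$, Lemma 2 gives $0\le E_{k+1}(v)\le E_k(v)+\delta\|d^k\|^2$. Thus $E_k(v)$ converges, and $(x^k)$ is bounded. The subgradients $g^k$ are then bounded. Since $u^k\to0$, we have $h_k=\|u^k\|\|g^k\|\to0$.

It follows that a cluster point $\bar x$ of $(x^k)$ is a zero of $h$. The convergent sequence $E_k(\bar x)$ tends to $0$ along a subsequence, so $x^k\to\bar x$. $\square$

## 4. Periodic Orbits and the Critical Inertia

A *prescribed run* is a sequence $(x^k)$ together with points $z^k$ such that $x^{k+1}=P_C(z^k)$ and $z^k\ne y^k$, where $y^k=x^k+\theta d^k$. Unless we say otherwise, $z^k=x^{k+1}$. Put $u^k=y^k-z^k$. We call $y^k$ the *test point* of step $k$, and

$$H_k=\{v:\langle u^k,v-z^k\rangle\le0\}$$

its *cut*. The run is *at rest* when two consecutive iterates coincide.

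**Lemma 7.** *Consider a periodic prescribed run in $\mathbb R^N$. For each step in one period, let $\ell_k$ be a positive multiple of $v\mapsto\langle u^k,v-z^k\rangle$. Suppose that these steps are divided into an ordered list of groups such that*

*(a) every cut contains the test points of all later groups;*

*(b) for $j,k$ in the same group,*

$$\ell_j(y^k)<\ell_k(y^k)\quad\text{unless }\ell_j=\ell_k. \tag{16}$$

*Then the groups can be rescaled so that (16) holds for all $j,k$. Moreover, with $Av=(v,0)$, the run is generated by Algorithm 1 for a polyhedron $Q\subset\mathbb R^{N+1}$ satisfying $A^{-1}Q=\bigcap_kH_k$. One further halfspace may be included in this intersection.*

*Proof.* We have $\ell_k(y^k)>0$. Multiply the functions of successive groups by sufficiently rapidly decreasing positive numbers. By (a) and (b), condition (16) then holds for all pairs. For a further halfspace, add a defining affine function, scaled to be smaller than $\ell_k$ at each $y^k$.

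For small $\varepsilon>0$, let

$$Q=\{(v,t):t\ge\varepsilon\ell(v)\text{ for all these functions }\ell\}.$$

The projection of $(y^k,0)$ onto $\{t\ge\varepsilon\ell_k(v)\}$ has the form $(y^k+O(\varepsilon^2),\,\varepsilon\ell_k(y^k)+O(\varepsilon^3))$. By (16) it belongs to $Q$, so it equals $P_Q(Ay^k)$. Writing $g=\nabla\ell_k$, we get

$$(I-P_Q)Ay^k=\frac{\varepsilon\ell_k(y^k)}{1+\varepsilon^2\|g\|^2}(\varepsilon g,-1).$$

The step of Algorithm 1 is therefore $\ell_k(y^k)g/\|g\|^2=u^k$. $\square$

The first construction is built from quarter turns, each of which slightly increases the distance from the origin. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 8.** *Let $1/3<\theta\le2/5$. For every sufficiently small $\eta\ge0$, there is a finite prescribed run with $C=\mathbb R^2$,*

$$x^{-1}=1+\eta,\quad x^0=1,\quad x^1,\ \dots,\quad x^n=x^{n+1}=\mathrm ir,$$

*such that $r-1\gtrsim\delta^{3/2}$ and the following hold.*

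*(a) For $0\le k<n$ (the forward steps), $y^k\in[0,1]\times[0,r]$. The cut $H_k$ contains all later test points and the half-axis $\{0\}\times[0,\infty)$.*

*(b) For $k=n$ (the braking step), $y^n\in(-\infty,0]\times[0,\infty)$ and $H_n\supset[0,\infty)\times(-\infty,r]$.*

*Proof.* Let $L$ be a large integer and let $n=2L-1$. For $0\le k\le2L$, put

$$\omega_k=\frac{\pi}{2L^2}\min\{k,2L-k\},\qquad\varphi_k=\omega_0+\dots+\omega_k.$$

Then $\varphi_n=\pi/2$. For $0\le k<n$, let $x^{k+1}=r_{k+1}e^{\mathrm i\varphi_{k+1}}$ be the orthogonal projection of $y^k$ onto the line $\mathbb Re^{\mathrm i\varphi_{k+1}}$. Set $x^{n+1}=x^n$ and $r=r_n$. With $r_{-1}=1+\eta$ and $r_0=1$, we have

$$r_{k+1}=(1+\theta)r_k\cos\omega_{k+1}-\theta r_{k-1}\cos(\omega_k+\omega_{k+1}).$$

We also have $-u^k=\alpha_k\,\mathrm ie^{\mathrm i\varphi_{k+1}}$, where

$$\alpha_k=(1+\theta)r_k\sin\omega_{k+1}-\theta r_{k-1}\sin(\omega_k+\omega_{k+1}).$$

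First take $\eta=0$. All $O$-constants below are absolute. As long as $|r_k|,|r_{k-1}|\le2$, we have $r_{k+1}-r_k=\theta(r_k-r_{k-1})+O(L^{-2})$. Induction gives $r_{k+1}-r_k=O(L^{-2})$ and $r_k=1+O(L^{-1})$. Since $\omega_k\le2\omega_{k+1}$ for $k<n$,

$$\alpha_k=\omega_{k+1}-\theta\omega_k+O(\omega_{k+1}/L)>0.$$

Moreover, $d^k=\mathrm i\omega_ke^{\mathrm i\varphi_k}+O(L^{-2})$ for $0\le k\le n+1$. Hence $\Delta^k=O(L^{-2})$.

By construction, $\sigma_k(0)=0$ for $k<n$. Since $\alpha_k=O(L^{-1})$ and $\cos\varphi_{n-j}=O(j^2L^{-2})$,

$$\sigma_n(0)=\theta r\operatorname{Im}d^n=\theta r\sum_{j=0}^{n-1}\theta^j\alpha_{n-1-j}\cos\varphi_{n-j}=O(L^{-3}).$$

Also, $\sum_k|d^k|^2\ge|x^n-x^0|^2/n\ge1/(2L)$. Summing (6) with $v=0$ over $0\le k\le n$ gives

$$(1-\theta)(r^2-1)\ge\frac{\delta}{2L}-O(L^{-3}).$$

Take $L=\lceil K\delta^{-1/2}\rceil$ with $K$ a large absolute constant. Then $r-1\gtrsim\delta^{3/2}$. By continuity, this bound (with a smaller constant) and the positivity of $r_k$ and $\alpha_k$ persist for small $\eta>0$.

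The vector $d^0=-\eta$ and the vectors $-u^k$, $k<n$, lie in the closed second quadrant. Hence so do all $d^k$. Along the sequence $x^0,y^0,x^1,\dots,x^n,y^n$, the real part is therefore nonincreasing and the imaginary part is nondecreasing. Each forward cut passes through $0$ and has its inward normal in the second quadrant. These facts prove (a). Part (b) follows from $u^n=\theta d^n\ne0$. $\square$

**Theorem 9.** *There is an absolute constant $K$ with the following property. Let $1/3<\theta\le2/5$ and $N\ge K(3\theta-1)^{-3/2}$. Then there is a consistent SFP with $C=\mathbb R^N$, $Av=(v,0)$ and polyhedral $Q$ on which Algorithm 1 has a periodic orbit. This orbit starts with $x^0=x^1$ and stays at distance at least $1$ from the solution set.*

*Proof.* Number the coordinates from $0$, and let $e_i$ be the standard basis vectors.

*The outward part.* Put $R_0=1$. For $i=0,\dots,m-1$, let turn $i$ be the image of a run of Lemma 8 under $(a,b)\mapsto R_i(ae_i+be_{i+1})$. It ends at rest at a point $R_{i+1}e_{i+1}$. Use a small $\eta\in(0,1]$ in turn $0$, and use the value $0$ in the other turns, so that the turns can be concatenated. We can choose $2\le m\lesssim\delta^{-3/2}$ such that $\Lambda:=R_m\ge12$. Take $K$ large enough that $N\ge m+2$.

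*The return.* We work in the plane with coordinates $(v_m,v_0)$, starting at rest at $(\Lambda,0)$. Put $q=1+\eta$. Since $\theta\Lambda\ge2q$, there is $p>0$ with $p(\theta\Lambda-p)=q^2$. Choose $J\ge1$ with $2^{-J}p\Lambda\le\eta$, and let $P=(-p,q)$. The next iterates are

$$(0,0),\quad P,\quad P,\quad(-p/2,q),\ \dots,\ (-2^{-J}p,q),\quad(0,q),\quad(0,1).$$

The last two are the initial points of turn $0$, so the run is periodic. Call the step to $(0,0)$ the *jump*, and call the remaining steps of this list the *return steps*.

*The order of the cuts.* Make each step a group of its own. List the braking steps first, then the return steps in time order, then the forward steps in time order, and finally the jump. We check condition (a) of Lemma 7, and also that every cut contains $0$.

The braking cut of turn $i$ contains $\{v_i\ge0,\ v_{i+1}\le R_{i+1}\}$. By Lemma 8 and the list above, this set contains $0$ and every other test point.

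Let $F$ consist of $0$, the forward test points, and the test point $\Lambda e_m$ of the jump. Every point of $F$ is nonnegative. It satisfies either $v_m=0$ and $v_0\le1$, or $v_0=0$ and $v_m\le\Lambda$. The return steps are as follows.

| Test point | Next iterate | Cut |
|---|---|---|
| $(-\theta\Lambda,0)$ | $P$ | $(\theta\Lambda-p)v_m+qv_0\ge0$ |
| $(1+\theta)P$ | $P$ | $-pv_m+qv_0\le p^2+q^2$ |
| $P$ | $(-p/2,q)$ | $v_m\ge-p/2$ |
| $(-(1-\theta)2^{-j}p,q)$, $1\le j<J$ | $(-2^{-j-1}p,q)$ | $v_m\ge-2^{-j-1}p$ |
| $(-(1-\theta)2^{-J}p,q)$ | $(0,q)$ | $v_m\ge0$ |
| $(\theta2^{-J}p,q)$ | $(0,1)$ | $\theta2^{-J}p\,v_m+\eta(v_0-1)\le0$ |

The fourth row uses $\theta<1/2$. Each cut in the table contains $F$ and all subsequent test points in the table.

A forward cut of turn $i$ contains the later test points of that turn. It also contains every point with $v_i=0$ and $v_{i+1}\ge0$. This includes $0$, $\Lambda e_m$, and the forward test points of later turns. Finally, the cut of the jump is $\{v_m\le0\}$, which contains $0$.

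Apply Lemma 7 with the further halfspace $\{v_{m+1}\le-1\}$. No cut involves $v_{m+1}$, so $-e_{m+1}$ is a solution. All iterates have $v_{m+1}=0$, so they stay at distance at least $1$ from the solution set. We may start at $x^0=x^1=\Lambda e_m$. $\square$

**Corollary 10.** *The bounds (3) hold for every $N\ge1$. In particular, $\theta_N^*=\frac13+N^{-2/3+o(1)}$ as $N\to\infty$.*

*Proof.* The lower bound is Theorem 6. For large $N$, apply Theorem 9 with $\delta=(K/N)^{2/3}$. The remaining $N$ are covered by $\theta_N^*\le1$ after increasing the constant. $\square$

The proof of Theorem 6 uses earlier test points as reference points. When there is a constraint, these points may lie outside $C$. The next example exploits this.

**Theorem 11.** *Let $1/3<\theta<1$, $C=\{v\in\mathbb R^4:v_3\le0\}$ and $Av=(v,0)$. There is a polyhedron $Q\subset\mathbb R^5$ such that the SFP is consistent and Algorithm 1 has a nonconstant periodic orbit containing no solution.*

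*Proof.* We first build a periodic run for an inconsistent problem in $\mathbb R^3$, with constraint $v_3\le0$. A fourth coordinate will make it consistent.

Choose a large integer $n$, then small $\alpha,\kappa>0$, and finally a much smaller $\beta>0$. Require $3/((1+\theta)\alpha)$ and $1/\beta$ to be integers.

*Step 1: the run.* Start at rest at $(1,0,0)$.

(A) Move alternately by $(0,\alpha,-\alpha^2)$ and $(0,\theta\alpha,\alpha^2)$ until reaching $(1,3,0)$. Call the moves of the first kind *A-steps*. Those of the second kind have the cut $\{v_3\ge0\}$. One more step, with $z^k=(1,3,\theta\alpha^2)$ and cut $\{v_2\le3\}$, brings the run to rest.

(B) Move repeatedly by $(-\beta,-\beta,0)$ until reaching $(0,2,0)$. Take one step to $(0,2-\theta\beta,0)$, whose cut is $\{v_1\ge0\}$. Then move repeatedly by $(0,-\beta,0)$ until the second coordinate first becomes at most $3\kappa$. Call the repeated moves *B-steps*. At each of them,

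$$y^k-x^{k+1}=\beta_kb^k,\qquad0<\beta_k\le\beta,$$

where $b^k=(1,1,0)$ in the first stretch and $b^k=(0,1,0)$ in the second. For these steps define

$$u^k=\beta_k\bigl(b^k-(0,0,\tau_k)\bigr),\qquad\tau_k=(\kappa/\beta_k-\|b^k\|^2)^{1/2}.$$

Then $P_C(y^k-u^k)=x^{k+1}$ and $\|u^k\|^2=\kappa\beta_k$. The cut is

$$\kappa+\langle b^k,v-y^k\rangle-\tau_kv_3\le0. \tag{17}$$

(T) The next test point is $(0,b,0)$ for some $b\in[\kappa,3\kappa]$. The *T-step* goes from it to $(1/n,0,0)$.

(S) Move repeatedly by $(1/n,0,0)$ until reaching $(1,0,0)$, and call these moves *S-steps*. One more step, with cut $\{v_1\le1\}$, brings the run to rest and closes the period.

*Step 2: the groups.* The first four groups consist of the steps with cuts $\{v_3\ge0\}$, $\{v_2\le3\}$, $\{v_1\ge0\}$ and $\{v_1\le1\}$, respectively. Use one affine function for each of these groups. Each of the four cuts contains all test points outside its own group.

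The fifth group consists of the B-steps and the T-step. Their test points have $v_1\ge0$, $v_3=0$, and distinct values $\psi_k$ of $v_1+v_2$. Normalize $\ell_k(y^k)=\kappa e^{\psi_k/\kappa}$. For distinct steps $j,k$ of this group,

$$\ell_j(y^k)\le e^{\psi_j/\kappa}(\kappa+\psi_k-\psi_j)<\kappa e^{\psi_k/\kappa}.$$

For a B-step $j$, the first inequality follows from (17). For the T-step, it follows from $u^j=(-1/n,b,0)$, $b\ge\kappa$ and $y^k_2>b$. The second inequality is strict convexity of the exponential. Thus (16) holds within this group.

After it, list the S-steps and then the A-steps, each in time order and each as a separate group. We check that the remaining cuts contain the test points of later groups.

- The S test points and the first A test point satisfy $v_1\le1$, $v_2\le0$ and $v_3=0$, so they satisfy (17). The other A test points have $v_3=\theta\alpha^2$. They satisfy (17) because $\min_k\tau_k\to\infty$ as $\beta\to0$.
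- The T-cut is $(v_1-1/n)/n\ge bv_2$. It contains the S test points. For small $\kappa$ it contains the A test points as well.
- An S-cut contains every point whose first coordinate is at least that of the next iterate and whose second coordinate is nonnegative. This includes the later S test points and all A test points.
- For an A-step $k$ and a later A test point $v$, we have $\langle-u^k,v-z^k\rangle\ge(1-\theta^2)\theta\alpha^2-(1+\theta)^2\alpha^4>0$.

By Lemma 7, we may scale the functions so that (16) holds for all pairs. Distinct steps share a function only in the group with cut $\{v_3\ge0\}$.

No point of $C$ lies in all the cuts. Such a point would have $v_3=0$. The last A-cut would then force $v_2\ge3-\theta\alpha$, while the last B-cut forces $v_2\le2$.

*Step 3: a positive balance.* Let $s_k=\langle u^k,z^k\rangle$ and $\nu^k=z^k-x^{k+1}$. Since $\nu^k\perp x^{k+1}$, we have

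$$2s_k=\|y^k\|^2-\|x^{k+1}\|^2-\|u^k\|^2-\|\nu^k\|^2.$$

Sum over one period and use (7) with $v=0$:

$$2\sum_ks_k=\sum_k\bigl(\theta(1+\theta)\|d^k\|^2-\|u^k\|^2-\|\nu^k\|^2\bigr).$$

Each of the last $n-2$ S-steps contributes $\delta/n^2$. The T-step and the first S-step each contribute at least $-n^{-2}-9\kappa^2$. Phase (A) contributes $O(\alpha)$. There are at most $3/\beta$ B-steps, each contributing at least $-2\kappa\beta$. The two remaining steps contribute nonnegative amounts. Hence

$$2\sum_ks_k\ge\frac{\delta(n-2)-2}{n^2}-O(\alpha+\kappa)>0.$$

*Step 4: the fourth coordinate.* At the steps with cut $\{v_3\ge0\}$ we have $s_k=0$, and we put $a_k=0$. Let $\bar s>0$ be the mean of $s_k$ over the other steps of a period, and put $a_k=\bar s-s_k$ at those steps. Then $\sum_ka_k=0$.

The recursion $c_{k+1}=\theta c_k-a_k$ has a periodic solution, and its sum over a period is zero. Its partial sums give a periodic sequence $t_k$ with

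$$t_{k+1}=t_k+\theta(t_k-t_{k-1})-a_k.$$

For small $\varepsilon>0$, define a periodic prescribed run in $\mathbb R^4$ by

$$\hat x^k=(x^k,\varepsilon t_k),\qquad\hat z^k=(z^k,\varepsilon t_{k+1}),\qquad\hat u^k=(u^k,\varepsilon a_k).$$

Keep the same positive multipliers in the functions $\ell_k$. The function for the cut $\{v_3\ge0\}$ is unchanged. The finitely many strict inequalities (16) persist, and every iterate still violates some cut.

The point $x^*=(0,0,0,-1/\varepsilon)$ lies in $C$ and in $\{v_3\ge0\}$. For every other cut,

$$\langle\hat u^k,x^*-\hat z^k\rangle=-s_k-a_k-\varepsilon^2a_kt_{k+1}=-\bar s+O(\varepsilon^2)<0.$$

Lemma 7, applied with a single group, gives the required polyhedron $Q$, and $x^*$ solves the resulting SFP. $\square$

## 5. Concluding Remarks

For consistent problems with $C=\mathbb R^N$, condition (2) can be dropped for constant parameters somewhat above $1/3$. The size of this extra range is $N^{-2/3}$, up to a factor $O((\log2N)^{2/3})$. With a halfspace constraint in $\mathbb R^4$, no constant parameter in $(1/3,1)$ is safe for all consistent problems. Our periodic orbits violate (2), so they do not conflict with the convergence theorem of [5].

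Removing the logarithm from Lemma 3 would close the gap in (3). We have not treated variable parameters $\theta_k$, constrained problems in dimension below four, or the relaxed algorithm of [5].
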